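\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cel}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sg}{\nabla^{\mathrm{s}}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pcirc}{(\mathrm{P}_{\mathrm{circ}})}
\newcommand{\Pfree}{(\mathrm{P}_{\mathrm{free}})}
\renewcommand{\theta}{\vartheta}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Limits of orientation filtering in topology optimization of anisotropic materials, with application to lamellar diblock copolymers}
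\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regazzoni, Parolini and Verani proved that the minimum compliance problem for anisotropic materials has a solution when the orientation angle is filtered as a real number. Their algorithm uses a circular mean instead, since the angle is periodic. We show that the existence theorem fails for the circular mean, and that a topological obstruction affects a broad class of alternatives.
For the cone kernel of any radius, in two and three dimensions, the outputs of the circular filter are dense in measure among all orientation fields. If the stiffness tensors are $C^1$ in the material parameters and one material class is anisotropic, the filtered problem has no solution for a residual set of continuous body forces.
On a uniform mesh, padded by the width of the stencil, every continuous local filter that respects the mesh symmetry and fixes uniform fields is onto. This holds for orientations in any closed connected manifold.
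Finally, a single three-dimensional example, a cube of lamellar material under piecewise constant tractions, has no optimal design for any translation invariant filter of the azimuth, defined on the whole space, that is continuous and fixes constants, or that commutes with adding a constant to the angle.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A structure can often be stiffened by making its layout finer, and for this reason topology optimization (TopOpt) problems generally lack solutions~\cite{allaire}. The most common remedy is to compute the stiffness from a local average of the design variable~\cite{bruns}. The averaged designs form a compact set, so that a minimizer exists~\cite{bourdin} and the radius of the filter sets a length scale. When the material is anisotropic, its local orientation is a further design variable, and it is natural to ask for a filter with the same benefits.

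\subsection{Regularization of the orientation}

In~\cite{RPV} a multimaterial TopOpt problem was introduced in which densities, material parameters and orientations are all filtered, and existence of solutions was proved for every load~\cite[Theorem~1]{RPV}. In that theorem the angle is averaged as a real number. Such an average depends on where the circle is cut: two angles just above $0$ and just below $2\pi$ have a mean close to $\pi$. In the discrete problem the linear filter is therefore replaced by a circular one, which averages unit vectors and returns the direction of the result~\cite[Section~3.3]{RPV}.

Other treatments have been proposed. In~\cite{nomura15,nomura19} the angle is replaced by a vector or by an orientation tensor, and intermediate states are allowed during the optimization. Filters that smooth fibre paths in three dimensions were developed in~\cite{jantos,schmidt}. In~\cite{frei} existence was obtained by working with orientation fields in $H^1$. In the recent work~\cite{gangl} finitely many orientations are treated as vertices of a convex polytope. To our knowledge, it has not been determined whether a filter can return true orientations, respect their periodicity, and still make the problem well posed.

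\subsection{Topological obstructions}

It is classical that the circle carries no continuous symmetric mean~\cite{aumann,eckmann}, a fact that also underlies topological social choice theory~\cite{chichilnisky,weinberger}. This explains why the circular mean is singular for some inputs. It does not settle our question, for two reasons. A singular filter might still have a compact range, as the linear one does. Moreover a filter need not be a symmetric function of its inputs, and continuous smoothing rules do exist, such as a few explicit steps of a discrete harmonic map flow.

We study the \emph{range} of the filter and obtain three results.
\begin{itemize}
\item The circular filter with the cone kernel imposes no length scale on the orientation: its range is dense in measure, whatever the radius (Theorem~\ref{thm:dense}). For $C^1$ material laws with one anisotropic class, existence for every load turns into nonexistence for generic body forces (Theorem~\ref{thm:generic}).
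\item On a uniform padded mesh, a continuous local filter that respects the mesh symmetry and fixes uniform fields removes no pattern at all (Theorem~\ref{thm:onto}).
\item One three-dimensional problem, made of the lamellar material of~\cite{RPV}, has no solution for any translation invariant whole-space filter of the azimuth that either is continuous and fixes constants, or is covariant under rotations of the material (Theorem~\ref{thm:example}). The linear filter has neither property, and so no filter in this setting can improve on it in these respects and keep the existence theorem.
\end{itemize}
The closest result we know to Theorem~\ref{thm:onto} is that \emph{injective} continuous cellular automata over $\Z^d$ with values in a closed manifold are onto~\cite{gromov,CC}. We borrow its reduction to periodic configurations, and replace injectivity by a degree computation. Congruences between the degree of an equivariant map and that of its restriction to the fixed set are classical~\cite{KB}; we give a direct proof of the one we need.

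\subsection{Outline}

In Section~\ref{sec:cont} we recall the problem and state the results for filters of continuous space. Section~\ref{sec:disc} concerns filters on a mesh. In Section~\ref{sec:app} we construct the lamellar example. Section~\ref{sec:concl} discusses what the results leave open. The longer proofs are given in the appendices.

\section{Continuous optimization problems}\label{sec:cont}

\subsection{Multimaterial TopOpt with filtered variables}

Let $\Omega\subset\R^d$, $d=2$ or $3$, be a bounded Lipschitz domain, clamped on a part $\Gamma_D$ of its boundary with positive surface measure, and let $V=H^1_{\Gamma_D}(\Omega;\R^d)$. A body force $b$ and a traction $t$ define a load $l\in V'$. Stiffness tensors have the minor and major symmetries and are positive definite on symmetric matrices. The compliance of a bounded, uniformly positive definite field $\E$ is
\begin{equation}\label{eq:J}
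\J(\E)=\max_{v\in V}\ \{2l(v)-a(v,v)\},\qquad a(u,v)=\int_\Omega \E\,\sg u:\sg v\dx ,
\end{equation}
and the maximizer $u$ is the displacement. If $\E_j\to\E$ in measure with uniform upper and lower bounds, then $\J(\E_j)\to\J(\E)$. Indeed Korn's inequality gives $\|u_j-u\|_{H^1}\le C\|(\E_j-\E)\sg u\|_{L^2}\to0$.

We use the cone kernel\footnote{In~\cite{RPV} the difference is printed with the opposite sign, evidently a misprint, as the kernel is required there to be integrable.} of radius $r>0$ and write
\[
K(x)=\max\{0,r-|x|\},\qquad (K*\psi)(x)=\int_\Omega K(x-y)\psi(y)\,\mathrm{d}y .
\]
There are $N$ classes of materials, with stiffness $\E_m(\beta)$ and specific weight $\rho_m(\beta)$ continuous in $\beta\in[\underline\beta_m,\overline\beta_m]$. The controls are measurable densities $z_m$, parameters $\beta_m$ and orientations $\theta_m$. The first two are filtered by $\hat\psi=(K*\psi)/(K*1)$. Given $z_{min}>0$, $p\geq1$ and a mass limit $\overline M$, the problem of~\cite{RPV} reads
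\begin{equation}\label{eq:P}
\left\{
\begin{aligned}
&\text{minimize} && \J(\E),\qquad \E=\textstyle\sum_{m}\hat z_m^{\,p}\,Q(\hat\theta_m)\E_m(\hat\beta_m),\\
&\text{subject to} && z_m\ge z_{min},\qquad \textstyle\sum_m z_m\le1,\qquad \underline\beta_m\le\beta_m\le\overline\beta_m,\\
& && \textstyle\sum_m\int_\Omega\hat z_m\,\rho_m(\hat\beta_m)\dx\le\overline M .
\end{aligned}\right.
\end{equation}
Here $Q$ denotes the action of a rotation on fourth order tensors. An orientation consists of one angle if $d=2$, and of three Euler angles if $d=3$. Each angle is defined modulo a period $T$ of the rotated tensor and is filtered separately. It remains to say how $\hat\theta$ is obtained from $\theta$.

\subsection{The circular filter}

The circular filter, and its form on a mesh with elements $e_s$ and points $x_s\in e_s$, are
\begin{equation}\label{eq:circ}
\hat\theta=\frac{T}{2\pi}\arg\big(K*e^{2\pi i\theta/T}\big),\qquad
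\hat\theta_l=\frac{T}{2\pi}\arg\sum_s K(x_l-x_s)\,|e_s|\,e^{2\pi i\theta_s/T},
\end{equation}
with $\arg0=0$. The second formula is the one used in~\cite{RPV}. We denote by $\Pcirc$ problem~\eqref{eq:P} with the circular filter, and by $\Pfree$ the same problem with $\hat\theta=\theta$. Densities and parameters are filtered in both.

\begin{theorem}\label{thm:dense}
Let $d\in\{2,3\}$, $r>0$, and let $\phi:\Omega\to\R/T\Z$ be measurable.
\begin{enumerate}[label=(\alph*)]
\item There are controls $\theta_j$ whose circular filters $\hat\theta_j$ converge to $\phi$ in measure.
\item For every sequence of meshes of $\Omega$ with size tending to zero, the same holds with piecewise constant controls and the discrete circular filter.
\end{enumerate}
In particular $\Pcirc$ and $\Pfree$ have the same infimum.
\end{theorem}

The proof is in Appendix~\ref{app:dense}. The convolution damps the amplitude of a fine oscillation, but the argument forgets the amplitude. The main work is to show that the truncated convolution loses no pattern, even near the boundary. Since $K$ need not be positive definite, we do this with multipoles built from the tip of the cone.

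\subsection{On the existence of solutions}

A dense range forces an optimal design to satisfy the optimality conditions of the unfiltered problem. Filtered fields are generically too regular to do so. We call a tensor anisotropic if it is not invariant under all rotations.

\begin{theorem}\label{thm:generic}
Let $d\in\{2,3\}$ and $r>0$. Suppose that the maps $\beta\mapsto\E_m(\beta)$ are $C^1$, and that $\E_1(\beta)$ is anisotropic for every $\beta$. Fix the traction $t$, and let $Y=C(\overline\Omega;\R^d)$ or $Y=L^2(\Omega;\R^d)$. Then the set of body forces $b\in Y$ for which $\Pcirc$ has a solution is meagre in $Y$.
\end{theorem}

The proof is in Appendix~\ref{app:generic}. By Baire's theorem, every body force can be approximated in $Y$ by forces for which no optimal design exists.

One may hope that another formula does better. To discuss all formulas at once we let the control be defined on the whole space, as in~\cite{bourdin}. An \emph{angle filter} is a map $\F$ from the set of measurable functions $\R^d\to\R/T\Z$, identified when equal almost everywhere, to itself, which commutes with translations of $\R^d$. We take $T=\pi$ or $T=2\pi$. No linearity or locality is required. Two natural ways of respecting periodicity are:
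\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $\F c=c$ for constant $c$, and $\F\theta_j\to\F\theta$ locally in measure whenever $\theta_j\to\theta$ uniformly;
\item\label{H2} $\F(\theta+c)=\F\theta+c$ for constant $c$.
\end{enumerate}

\begin{proposition}\label{prop:plies}
Let the angle filter $\F$ satisfy \ref{H1} or \ref{H2}. For every $\delta>0$ there is a control $\theta$ such that $e^{2i\F\theta}$ depends only on $x_d$, is $\delta$-periodic, and has mean zero. In particular the range of $\F$ is not relatively compact for local convergence in measure.
\end{proposition}

\begin{proof}
Let $\theta_{abc}$ be the $\delta$-periodic function of $x_d$ with values $a,b,c$ on three consecutive plies of thickness $\delta/3$. By translation invariance, $\F\theta_{abc}$ is a $\delta$-periodic function of $x_d$, and the mean $\Xi(a,b,c)$ of $e^{2i\F\theta_{abc}}$ satisfies $\Xi(a,b,c)=\Xi(b,c,a)$.

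Under \ref{H2} take $(a,b,c)=(0,T/3,2T/3)$. The cyclic shift adds $T/3$ to the control, so $\Xi=e^{2iT/3}\,\Xi$ and $\Xi=0$.

Under \ref{H1} we adapt the argument of~\cite{aumann,eckmann}. The map $\Xi$ is continuous on $(\R/T\Z)^3$. If it had no zero, its winding numbers along the three coordinate circles would be equal, and its winding number along the diagonal would be a multiple of $3$. But $\Xi(a,a,a)=e^{2ia}$ has winding number $1$ or $2$.

As $\delta\to0$ the functions $e^{2i\F\theta}$ just found have modulus one and tend weakly to zero, so no subsequence converges locally in measure.
\end{proof}

\begin{remark}
The linear filter on $\R^d$, applied to the representative of the angle in $[0,T)$, is an angle filter with relatively compact range. It violates both \ref{H1} and \ref{H2} because of the cut. Proposition~\ref{prop:plies} shows that neither defect can be removed without losing compactness.
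\end{remark}

\section{Discrete optimization problems}\label{sec:disc}

On a mesh the obstruction takes a stronger form, which covers all the usual spaces of orientations. Let $\M$ be a compact connected manifold without boundary. Examples are the circle, the projective plane of normals to lamellae, and the quotient of $\mathrm{SO}(3)$ by a finite symmetry group.

By a \emph{uniform mesh} we mean either the tiling of $\R^d$ by cubes of side $h$, or the triangulation of the plane obtained by cutting all squares along parallel diagonals. Let $\Gamma$ be the group of lattice translations in the first case. In the second case let it also contain the half-turns that preserve the mesh. Then $\Gamma$ acts freely and transitively on the elements, which we identify with $\Gamma$. A \emph{continuous mesh filter} is a map $\F:\M^\Gamma\to\M^\Gamma$ of the form
\begin{equation}\label{eq:meshfilter}
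(\F\theta)_g=f\big((\theta_{gs})_{s\in S}\big),\qquad f:\M^S\to\M\ \text{continuous},\qquad f(a,\dots,a)=a,
\end{equation}
where the stencil $S\subset\Gamma$ is finite but arbitrarily large.

\begin{theorem}\label{thm:onto}
Let $\F$ be a continuous mesh filter on a uniform mesh. For every finite set $A$ of elements and every $\phi\in\M^A$ there is a control $\theta$ with $\F\theta=\phi$ on $A$.
\end{theorem}

Thus, if the controls are defined on the domain padded by the stencil, the filtered and unfiltered discrete problems have exactly the same physical designs, checkerboards of orientations included. Without padding, the conclusion holds on the elements whose stencil lies in the domain.

We use cohomology with coefficients in $\Z/2$, and write $\deg_2$ for the corresponding degree. A self-map of a compact connected manifold without boundary is onto if $\deg_2=1$; see~\cite[Section~3.3]{hatcher}.

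\begin{lemma}\label{lem:swap}
Let $X$ be a compact connected manifold without boundary and let $g:X\times X\to X$ be continuous. The maps $\Phi(x,y)=(g(x,y),g(y,x))$ and $\Phi_0(x)=g(x,x)$ satisfy $\deg_2\Phi=\deg_2\Phi_0$.
\end{lemma}

\begin{proof}
Let $\omega$ be the top class of $X$. By the K\"unneth formula $g^*\omega=\sum_ia_i\times b_i$, with homogeneous classes $a_i,b_i$. Set $c_{ij}=\langle a_i\smile b_j,[X]\rangle$, understood as zero unless $a_i\smile b_j$ has top degree. Then
\[
\deg_2\Phi=\Big\langle\Big(\sum_ia_i\times b_i\Big)\smile\Big(\sum_jb_j\times a_j\Big),[X\times X]\Big\rangle=\sum_{i,j}c_{ij}c_{ji}.
\]
The terms with $i\ne j$ cancel in pairs, and $c_{ii}^2=c_{ii}$. The sum is therefore $\sum_ic_{ii}=\langle\Phi_0^*\omega,[X]\rangle=\deg_2\Phi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onto}]
We claim the following. Let $G$ be a finite group whose order is a power of two, and let $\Phi:\M^G\to\M^G$ be continuous, commute with left translations, and fix the constant configurations. Then $\deg_2\Phi=1$.

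We use induction on $|G|$, the case $|G|=1$ being clear. Otherwise $G$ has a central element $\tau$ of order two. Choosing one point in each coset of $\{1,\tau\}$ identifies $\M^G$ with $X\times X$, where $X=\M^{G/\{1,\tau\}}$ and $\tau$ exchanges the factors. Hence $\Phi$ has the form considered in Lemma~\ref{lem:swap}. Its restriction $\Phi_0$ to the diagonal satisfies the hypotheses of the claim for the group $G/\{1,\tau\}$. So $\deg_2\Phi=\deg_2\Phi_0=1$.

Now let $\Gamma_k$ be the normal subgroup of translations by $2^kh\Z^d$. The order of $G=\Gamma/\Gamma_k$ is a power of two. The restriction of $\F$ to $\Gamma_k$-periodic configurations satisfies the hypotheses of the claim, and so it is onto. For large $k$ the set $A$ injects into $G$, and $\phi$ extends to a periodic configuration.
\end{proof}

\begin{remark}
Each hypothesis in~\eqref{eq:meshfilter} is needed. A constant map does not fix uniform fields. Copying one value to a whole block of elements breaks the mesh symmetry. The linear filter of the angle is discontinuous at the cut. None of these is onto in general.
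\end{remark}

\begin{remark}[Unstructured meshes]
On any connected mesh, sharp jumps survive. Give $\M$, of positive dimension, a Riemannian metric. Suppose that each output depends continuously on the inputs in its stencil, and equals $a$ when they all equal $a$. Suppose also that two elements $e,e'$ have disjoint stencils. Then, for some control, two adjacent outputs are at least the injectivity radius apart; for $\M=\R/\pi\Z$ they are perpendicular. Otherwise, interpolation along geodesics would make the output maps of adjacent elements homotopic, hence also those of $e$ and $e'$. Taking the input $a$ on the stencil of $e$ and a fixed value elsewhere, the identity of $\M$ would be homotopic to a constant.
\end{remark}

\section{A leading application: a cube of lamellar material}\label{sec:app}

Loss of compactness does not by itself imply loss of existence. We now give one problem in which the oscillations found above are exactly the ones that lower the compliance.

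\subsection{Homogenized stiffness of the lamellae}

As in~\cite[Section~5.2]{RPV}, let the two phases be isotropic with the same Poisson ratio, which we take in $(0,1/2)$. A lamellar pattern with unit normal $n$ then has stiffness $e(y\cdot n)\Cel$. Here $\Cel\xi=\lambda(\operatorname{tr}\xi)I+2\mu\xi$ with $\lambda,\mu>0$, and the profile $e$ is periodic, nonconstant, and bounded between positive constants. We normalize its mean to $\langle e\rangle=1$ and set $\kappa=1-\langle1/e\rangle^{-1}\in(0,1)$.

Write $\odot$ for the symmetric tensor product. The homogenized energy of a strain $\xi$ is the minimum of $\langle e\,\Cel(\xi+\zeta\odot n):(\xi+\zeta\odot n)\rangle$ over periodic vector functions $\zeta(y\cdot n)$ with mean zero~\cite{allaire}. Completing the square gives
\begin{equation}\label{eq:lam}
\E(n)\xi=\Cel\xi-\kappa\,\Cel\big(A_n^{-1}(\Cel\xi)n\odot n\big),\qquad A_n=\mu I+(\lambda+\mu)\,n\otimes n,
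\end{equation}
and $(1-\kappa)\Cel\le\E(n)\le\Cel$.

\subsection{TopOpt problem formulation}

Let $\Omega=(0,1)^3$ be clamped on $\{x_3=0\}$. In~\eqref{eq:P} take $N=1$, the single material~\eqref{eq:lam}, and $z_{min}<1$, and let $\overline M$ allow $z\equiv1$. Only two Euler angles matter, the azimuth $\theta$ and the polar angle $\psi$ of
$n=(\sin\psi\cos\theta,\ \sin\psi\sin\theta,\ \cos\psi)$.
There is no body force. On the five free faces, with outer normal $\nu$, we apply the traction $\Sigma\nu$, where
\begin{equation}\label{eq:load}
\Sigma=\operatorname{diag}(s_0,s_0,J_0),\qquad s_0=\lambda-\frac{\kappa\lambda(\lambda+\mu)}{\lambda+2\mu},\qquad J_0=\lambda+2\mu-\frac{\kappa\lambda^2}{\lambda+2\mu}.
\end{equation}
Since $\hat z\le1$, replacing the density by $1$ never increases the compliance. We write $\J(n)$ for the compliance of the field $\E(n(x))$, and set $w=(n_1+in_2)^2$. Below, $c$ and $C$ are positive constants depending only on $\lambda,\mu,\kappa$.

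\begin{proposition}\label{prop:energy}
\begin{enumerate}[label=(\alph*)]
\item Every measurable unit field $n$ satisfies
\[
\J(n)-J_0\ \ge\ c\,\big(\|n_3\|_{L^2(\Omega)}^2+\|w\|_{H^{-1}(\Omega)}^2\big)\ >\ 0 .
\]
\item If $n_3=0$ and $w$ is a $\delta$-periodic function of $x_3$ with mean zero, then $\J(n)\le J_0+C\delta$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:energy}. The lamellae want to be vertical, and the equal lateral tractions require their azimuths to be balanced near every point, as in plywood with infinitely thin plies.

\begin{theorem}\label{thm:example}
Consider the problem just described.
\begin{enumerate}[label=(\alph*)]
\item Let the azimuth be filtered by any angle filter satisfying \ref{H1} or \ref{H2}, and the polar angle by any filter having the constant $\pi/2$ among its outputs. Alternatively, let both be filtered by the circular filter~\eqref{eq:circ} on $\Omega$. Then the infimum is $J_0$ and is not attained. Along any minimizing sequence, no subsequence of the physical orientations $n\otimes n$ converges in measure.
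\item Use cubes of side $h=1/k$, trilinear displacements and piecewise constant designs. Let the orientation range over a compact connected manifold without boundary that maps continuously onto the projective plane of normals. For each $h$, filter it by any continuous mesh filter, with controls on the padded mesh. Then the discrete minimum lies in $[J_0,J_0+Ch]$, and every discrete minimizer satisfies
\begin{equation}\label{eq:discrete}
\int_\Omega(1-|w_h|)\dx\le Ch,\qquad
\Big|\int_\Omega \overline{w_h}\,\phi\dx\Big|\le C\big(h^{1/2}\|\phi\|_{H^1}+h\|\phi\|_{H^2}\big)
\end{equation}
for all complex $\phi\in C_c^\infty(\Omega)$. In particular, no sequence of discrete optimal orientations converges in measure as $h\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every design has compliance greater than $J_0$, by Proposition~\ref{prop:energy}(a). For an angle filter, take $z\equiv1$, the filtered polar angle equal to $\pi/2$, and the azimuth given by Proposition~\ref{prop:plies}. Then $w=e^{2i\F\theta}$, and Proposition~\ref{prop:energy}(b) shows that the infimum is $J_0$. For the circular filter, use Proposition~\ref{prop:energy}(b) and Theorem~\ref{thm:dense}.

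Along a minimizing sequence, $|w|=1-n_3^2\to1$ in $L^1$ and $w\to0$ in $H^{-1}$. As $w$ is a linear function of $n\otimes n$, convergence in measure is impossible.

(b) By Theorem~\ref{thm:onto} every piecewise constant orientation is admissible, so a minimizer exists by compactness. Let $n$ alternate between $e_1$ and $e_2$ on successive layers of elements. The discrete compliance is at most the exact one, so the minimum is at most $J_0+Ch$. The lower bound and~\eqref{eq:discrete} are proved at the end of Appendix~\ref{app:energy}. The last assertion follows as in (a).
\end{proof}

The constants in (b) do not depend on the filter or on its stencil. By~\eqref{eq:discrete}, the azimuth of a discrete optimum averages out on every fixed length scale.

\section{Conclusions}\label{sec:concl}

The existence theorem of~\cite{RPV} does not extend to the circular filter with the cone kernel. In three dimensions it does not extend to any angle filter satisfying \ref{H1} or \ref{H2}. On a uniform padded mesh, a continuous mesh filter only reparametrizes the problem. To recover compactness one can keep a cut in the angle, break translation invariance, allow intermediate tensors that are not rotated copies of the material, or penalize the gradient of the orientation.

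These statements concern ranges and global minimizers. They do not say that a descent method started from a smooth design will reach the oscillating ones, and they are compatible with the smooth fields computed in~\cite{RPV}. They show that such smoothness is not guaranteed by the radius of the orientation filter.

In two dimensions we proved nonexistence for the circular filter, but only loss of compactness for general angle filters. We do not know whether some planar filter satisfying \ref{H1} or \ref{H2} gives existence for all loads.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}

Write $k_\alpha(x)=\partial^\alpha|x|$ for $x\ne0$. This function is homogeneous of degree $1-|\alpha|$. We need two lemmas. The first is an approximation of Runge type. The second rescales it, in the spirit of the results of~\cite{FO} on translates and dilates of one function.

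\begin{lemma}\label{lem:multipole}
For every $\delta>0$ there is a finite sum $g=\sum_jc_jk_{\alpha_j}(\cdot-y_j)$, with $|y_j|<1$ and $|\alpha_j|\ge d+2$, such that
$\int_{\R^d}\min\{1,|g-\one_{B_1}|\}\dx\le\delta$.
\end{lemma}

\begin{proof}
Let $d=2$. Since $\Delta|x|^s=s^2|x|^{s-2}$, each of $|x|^{-3},|x|^{-5},\dots$ is a multiple of $\Delta^k|x|$ with $k\ge2$. Hence $g=|x|^{-3}P(|x|^{-2})$ has the required form for every polynomial $P$. Choose $\rho$ with $|B_\rho|\le\delta/2$. We have
\[
\int_{|x|>\rho}|g-\one_{B_1}|\dx=\int_{|x|>\rho}\big|P(|x|^{-2})-|x|^3\one_{B_1}\big|\,|x|^{-3}\dx .
\]
The image of $|x|^{-3}\dx$ on $\{|x|>\rho\}$ under $x\mapsto|x|^{-2}$ is a finite measure on $[0,\rho^{-2}]$. Polynomials are dense in its $L^1$ space, so the integral can be made smaller than $\delta/2$.

Let $d=3$, and choose $\rho<1$ so that the shell $U=\{\rho\le|x|\le1\}$ has measure at most $\delta/2$. The polynomial $H=\operatorname{Re}(x_1+ix_2)^3/6$ is harmonic and $\partial_1^3H=1$. Take $\chi\in C_c^\infty(B_1)$ equal to $1$ near $\overline{B_\rho}$. Then $f=-\Delta(\chi H)$ is supported in the interior of $U$, and $\chi H$ is the Newtonian potential of $f$. The Newtonian kernel is $\Delta|x|/(8\pi)$. Thus, for $x\notin U$,
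\[
\one_{B_1}(x)=\partial_1^3(\chi H)(x)=\frac1{8\pi}\int\big(\partial_1^3\Delta|\cdot|\big)(x-y)\,f(y)\,\mathrm{d}y .
\]
The kernel in this integral has order $5$ and decays like $|x|^{-4}$. It is therefore a continuous function of $y\in\operatorname{supp}f$ with values in $L^1(\R^3\setminus U)$. A sufficiently fine Riemann sum is the required $g$.
\end{proof}

\begin{lemma}\label{lem:range}
The functions $K*f$, with $f\in L^\infty(\Omega)$ real, are dense for convergence in measure among the real measurable functions on $\Omega$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be their closure. It is a linear space, and we measure distances by the subadditive quantity $\int_\Omega\min\{1,|f|\}\dx$. Taking approximate identities shows that $K(\cdot-y)\in\mathcal V$ for $y\in\Omega$. Difference quotients in $y$ converge at every $x$ with $|x-y|\notin\{0,r\}$, hence in measure. By induction on $|\alpha|\ge1$,
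\begin{equation}\label{eq:trunc}
k_\alpha(\cdot-y)\,\one_{B_r(y)}\in\mathcal V\qquad\text{for all }y\in\Omega .
\end{equation}
Fix $\delta$ and $g$ as in Lemma~\ref{lem:multipole}, and a ball $B_\epsilon(y)\subset\Omega$ with $\epsilon\le1$. By homogeneity,
\[
g\Big(\frac{x-y}{\epsilon}\Big)=\sum_jc_j\,\epsilon^{|\alpha_j|-1}\,k_{\alpha_j}(x-y-\epsilon y_j).
\]
Truncating each term at distance $r$ from its pole yields an element of $\mathcal V$, by~\eqref{eq:trunc}. It changes the sum by at most $C_\delta\epsilon^{d+1}$ at every point, with $C_\delta$ independent of $y$ and $\epsilon$. Hence
\[
\operatorname{dist}(\one_{B_\epsilon(y)},\mathcal V)\le\big(\delta+C_\delta|\Omega|\,\epsilon\big)\,\epsilon^d .
\]
Let $O\subset\Omega$ be open. By Vitali's theorem, $O$ is, up to measure $\delta$, a finite disjoint union of balls in $O$ with radii at most $\epsilon_0$. Summing the last estimate,
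\[
\operatorname{dist}(\one_O,\mathcal V)\le\delta+\big(\delta+C_\delta|\Omega|\,\epsilon_0\big)|\Omega|/|B_1| .
\]
Let $\epsilon_0\to0$ and then $\delta\to0$. We get $\one_O\in\mathcal V$, and these indicators span a dense subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Say that a complex function $f$ is $\delta$-good if, outside a set of measure less than $\delta$, it is nonzero and $\big|f/|f|-e^{2\pi i\phi/T}\big|<\delta$. Goodness is unchanged by positive constant factors. If $f_k\to f$ pointwise and $f$ is $\delta$-good, then $f_k$ is $2\delta$-good for large $k$.

By Lemma~\ref{lem:range} there is a bounded complex $f$ such that $K*f$ is $\delta$-good. After scaling we may assume $|f|\le1$. Write $f=(v_++v_-)/2$, with measurable $v_\pm$ of modulus one. Let $v_k$ equal $v_+$ or $v_-$ according to the sign of $\sin(kx_1)$. Then $v_k\to f$ weakly$^*$ in $L^\infty$, so $K*v_k\to K*f$ pointwise. Thus $K*v$ is $2\delta$-good for some $v=v_k$, which has the form $e^{2\pi i\theta/T}$. This proves (a).

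For (b), average $v$ over each element and normalize, choosing any unit value where the average vanishes. This gives piecewise constant $v_h$ of modulus one with $v_h\to v$ in $L^1$. As $K$ is Lipschitz, the sum in~\eqref{eq:circ} differs from $K*v$ on $e_l$ by $O(h+\|v_h-v\|_{L^1})$. So it is $4\delta$-good on all sufficiently fine meshes, and a diagonal argument gives (b).

The constraints in~\eqref{eq:P} do not involve the angles, and $\J$ is continuous under convergence in measure. Hence the two infima agree.
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\emph{Step 1: a necessary condition.} Consider a solution of $\Pcirc$, with displacement $u$. By Theorem~\ref{thm:dense} its physical orientations are optimal among all measurable ones. For $W$ in a basis of the skew matrices define
\[
q_W(x)=\frac{\mathrm{d}}{\mathrm{d}s}\Big|_{s=0}Q(e^{sW})\,Q(\hat\theta_1(x))\,\E_1(\hat\beta_1(x)),\qquad q=(q_W)_W .
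\]
Each $q_W$ has the major and minor symmetries. Moreover $q(x)\ne0$ at every point, because $\E_1$ is anisotropic and $\mathrm{SO}(d)$ is connected.

Rotate the first material by $e^{s\eta(x)W}$, with $\eta\in L^\infty(\Omega)$. The derivative of the compliance at $s=0$ is $-\int_\Omega\eta\,\hat z_1^{\,p}\,q_W\sg u:\sg u\dx$, and it must vanish. We obtain the classical stationarity condition for the orientation~\cite{pedersen,norris}:
\begin{equation}\label{eq:coax}
q_W\sg u:\sg u=0\qquad\text{a.e., for every }W .
\end{equation}

\emph{Step 2: regularity on a ball.} Since $\nabla K$ has bounded variation, $K*f\in W^{2,\infty}$ for bounded $f$. For each angle, consider the open set where the convolution in~\eqref{eq:circ} is nonzero, and the interior of its complement. On the first the filtered angle has local $W^{2,\infty}$ liftings, and on the second it is zero. Their union is open and dense, and there are finitely many angles. Hence there is a ball $B\Subset\Omega$, with rational centre and radius, on which all the physical variables belong to $W^{2,\infty}$.

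For such a ball and an integer $j$, let $\mathcal K$ be the set of pairs $(\E,q)$ generated on $B$ by physical variables that obey the pointwise bounds in~\eqref{eq:P} and have $W^{2,\infty}(B)$ norm at most $j$. This set is compact in $C^1(\overline B)$, by the Ascoli--Arzel\`a theorem and the $C^1$ dependence on $\beta$. Put
\[
\Phi_2(q,\xi)=(q_W\xi:\xi)_W,\qquad\Phi_1(q,\xi)=(q_W\xi)_W,\qquad\Phi_0(q,\xi)=q .
\]
For $i=0,1,2$, let $L_i$ be the set of $b\in Y$ for which there are $(\E,q)\in\mathcal K$ and $u\in H^1(B;\R^d)$ with
\begin{equation}\label{eq:witness}
\|u\|_{H^1(B)}\le j,\qquad-\operatorname{div}(\E\sg u)=b\ \text{ in }B,\qquad\Phi_i(q,\sg u)=0\ \text{ a.e. in }B .
\end{equation}
By~\eqref{eq:coax}, every $b$ for which a solution exists belongs to $L_2$ for one of countably many pairs $(B,j)$. It suffices to prove that $L_2$ is closed and has empty interior.

\emph{Step 3: compactness.} Let $b_k\in L_i$ converge weakly in $L^2$ to $b\in Y$, and let $(\E_k,q_k,u_k)$ satisfy~\eqref{eq:witness}. The coefficients are uniformly Lipschitz and satisfy a uniform Legendre--Hadamard condition. The interior $H^2$ estimate for such systems with $L^2$ data~\cite[Chapter~4]{GM} bounds $u_k$ in $H^2_{loc}(B)$. Along a subsequence, $(\E_k,q_k)\to(\E,q)$ in $C^1$, and $u_k\to u$ weakly in $H^1(B)$ and strongly in $H^1_{loc}(B)$. The limit satisfies~\eqref{eq:witness} for $b$. In particular $L_i$ is closed.

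\emph{Step 4: oscillating loads.} We show that $\operatorname{int}L_i\subset L_{i-1}$ for $i=1,2$. Let $b\in\operatorname{int}L_i$. For small $\delta>0$, all the forces
\[
b_k=b+2\delta\sum_{n,s=1}^d\cos(ksx_n)\,e_s,\qquad k\ge1,
\]
belong to $L_i$. They converge weakly to $b$, and we take a subsequence as in Step~3.

Fix $n,s$ and put $\psi_k=e^{-iksx_n}$. Then $\psi_kb_k\rightharpoonup\delta e_s$ in $L^2$. Also, $\psi_kf_k\to0$ in distributions whenever $f_k$ converges strongly in $L^1_{loc}$. For $m\ne n$ this gives
\[
\psi_k\,\partial_m\nabla u_k=\partial_m(\psi_k\nabla u_k)\rightharpoonup0\qquad\text{in }L^2_{loc}.
\]
Along a further subsequence, $\psi_k\partial_n^2u_k\rightharpoonup\zeta_{ns}$ in $L^2_{loc}$, and therefore $\psi_k\partial_n\sg u_k\rightharpoonup\zeta_{ns}\odot e_n$.

Multiply the equation for $u_k$ by $\psi_k$ and pass to the limit. The first order terms disappear, and
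\[
-\big(\E(\zeta_{ns}\odot e_n)\big)e_n=\delta e_s\qquad\text{a.e.}
\]
The map $\zeta\mapsto(\E(\zeta\odot e_n))e_n$ is real and positive definite. So $\zeta_{n1},\dots,\zeta_{nd}$ form a basis of $\R^d$, and the matrices $\zeta_{ns}\odot e_n$, for $1\le n,s\le d$, span the symmetric matrices at almost every point.

Next differentiate the identity $\Phi_i(q_k,\sg u_k)=0$:
\[
D_\xi\Phi_i(q_k,\sg u_k)\,[\partial_n\sg u_k]=-\Phi_i(\partial_nq_k,\sg u_k).
\]
The right side converges strongly in $L^1_{loc}$, and $D_\xi\Phi_i(q_k,\sg u_k)$ converges strongly in $L^2_{loc}$. Multiplying by $\psi_k$ and passing to the limit gives $D_\xi\Phi_i(q,\sg u)[\zeta_{ns}\odot e_n]=0$ for all $n,s$. Thus $D_\xi\Phi_i(q,\sg u)=0$, which means $\Phi_{i-1}(q,\sg u)=0$. Hence $b\in L_{i-1}$.

It follows that $\operatorname{int}L_2\subset\operatorname{int}L_1\subset L_0$. Since $q$ never vanishes, $L_0$ is empty. \qed

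\section{Proof of Proposition~\ref{prop:energy} and of the discrete estimates}\label{app:energy}

Let $\bar u=x_3e_3$ and $\bar\xi=\sg\bar u=e_3\otimes e_3$. The vector $(\Cel\bar\xi)n=\lambda n+2\mu n_3e_3$ has component $\lambda+2\mu n_3^2$ along $n$. Its component orthogonal to $n$ has squared length $4\mu^2n_3^2(1-n_3^2)$. By~\eqref{eq:lam} and~\eqref{eq:load},
\begin{equation}\label{eq:pointwise}
J_0-\E(n)\bar\xi:\bar\xi=\kappa\left(\frac{(\lambda+2\mu n_3^2)^2-\lambda^2}{\lambda+2\mu}+4\mu n_3^2(1-n_3^2)\right)\ge\frac{4\kappa\lambda\mu}{\lambda+2\mu}\,n_3^2 ,
\end{equation}
and both sides vanish if $n_3=0$. In that case~\eqref{eq:lam} also gives
\[
\E(n)\bar\xi=\Cel\bar\xi-\frac{\kappa\lambda}{\lambda+2\mu}\,(\lambda I+2\mu\,n\otimes n)=\Sigma-c_0D(w),
\]
where
\[
c_0=\frac{\kappa\lambda\mu}{\lambda+2\mu},\qquad
D(w)=\begin{pmatrix}\operatorname{Re}w&\operatorname{Im}w&0\\ \operatorname{Im}w&-\operatorname{Re}w&0\\0&0&0\end{pmatrix}.
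\]
Since all terms are smooth functions of $n$, for every unit vector we have
\begin{equation}\label{eq:residual}
|\Sigma-\E(n)\bar\xi-c_0D(w)|\le C|n_3| .
\end{equation}
The load is $l(v)=\int_\Omega\Sigma:\sg v\dx$, and $l(\bar u)=J_0$. Replacing $v$ by $\bar u+v$ in~\eqref{eq:J} yields
\begin{equation}\label{eq:gap}
\J(n)-J_0=\int_\Omega\big(J_0-\E(n)\bar\xi:\bar\xi\big)\dx+\max_{v\in V}\Big\{2\int_\Omega\big(\Sigma-\E(n)\bar\xi\big):\sg v\dx-a(v,v)\Big\}.
\end{equation}
Both terms are nonnegative. By Korn's inequality, the second is comparable to the squared norm in $V'$ of the linear functional in braces.

\emph{Proof of (a).} Put $G=\J(n)-J_0$. From \eqref{eq:pointwise}--\eqref{eq:gap},
\begin{equation}\label{eq:dual}
\|n_3\|_{L^2}^2\le CG,\qquad\Big|\int_\Omega D(w):\nabla v\dx\Big|\le CG^{1/2}\|v\|_{H^1}\quad\text{for all }v\in V .
\end{equation}
A direct computation gives $D(w):\nabla v=\operatorname{Re}\big(\overline w\,(\partial_1+i\partial_2)(v_1+iv_2)\big)$. Given a complex $\phi\in C_c^\infty(\Omega)$, set $v_3=0$ and
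\begin{equation}\label{eq:cauchy}
(v_1+iv_2)(x)=\frac1{2\pi}\int_{\R^2}\frac{\phi(x_1-y_1,x_2-y_2,x_3)}{y_1+iy_2}\,\mathrm{d}y .
\end{equation}
Then $(\partial_1+i\partial_2)(v_1+iv_2)=\phi$. The field $v$ is smooth and vanishes on $\Gamma_D$. Since the kernel is locally integrable, Young's inequality gives $\|v\|_{H^k(\Omega)}\le C\|\phi\|_{H^k}$ for $k=1,2$. Applying~\eqref{eq:dual} to $\phi$ and to $i\phi$ gives $\|w\|_{H^{-1}}\le CG^{1/2}$. Finally $|w|=1-n_3^2$, so $n_3$ and $w$ cannot both vanish almost everywhere.

\emph{Proof of (b).} By~\eqref{eq:gap} it suffices to show that $|\int_\Omega D:\nabla v\dx|\le C\delta^{1/2}\|v\|_{H^1}$ for $v\in V$, where $D=D(w(x_3))$. Let
\[
\chi(x_1,x_2)=\max\big\{0,\ 1-\delta^{-1}\operatorname{dist}\big((x_1,x_2),\partial(0,1)^2\big)\big\}.
\]
Its support in $\Omega$ has measure at most $4\delta$. The field $(1-\chi)v$ vanishes on the lateral faces, while $D$ depends only on $x_3$ and has zero third column. Thus $\int_\Omega D:\nabla((1-\chi)v)\dx=0$.

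The matrix $P(x_3)=-\int_{x_3}^1D$ satisfies $P'=D$, $P(1)=0$ and $|P|\le C\delta$, because $D$ is $\delta$-periodic with mean zero. Integrating by parts in $x_3$, and using $v=0$ on $\Gamma_D$,
\[
\int_\Omega D:\nabla v\dx=\int_\Omega\chi\,D:\nabla v\dx+\int_\Omega(D\nabla\chi)\cdot v\dx=\int_\Omega\chi\,D:\nabla v\dx-\int_\Omega(P\nabla\chi)\cdot\partial_3v\dx .
\]
Both $\chi D$ and $P\nabla\chi$ are bounded by $C$ and supported in a set of measure at most $4\delta$. The Cauchy--Schwarz inequality concludes the proof.

\emph{The discrete estimates.} The trilinear space $V_h\subset V$ contains $\bar u$, so~\eqref{eq:gap} holds for the discrete compliance with $V_h$ in place of $V$. Hence the discrete minimum is at least $J_0$. For a discrete minimizer, \eqref{eq:dual} holds with $G\le Ch$ and $v\in V_h$. This gives the first bound in~\eqref{eq:discrete}.

For the second, let $v$ be given by~\eqref{eq:cauchy} and let $v_h\in V_h$ be its nodal interpolant, so that $\|v-v_h\|_{H^1}\le Ch\|\phi\|_{H^2}$. Since $|w_h|\le1$,
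\[
\Big|\operatorname{Re}\int_\Omega\overline{w_h}\,\phi\dx\Big|\le Ch^{1/2}\|v_h\|_{H^1}+C\|v-v_h\|_{H^1}\le C\big(h^{1/2}\|\phi\|_{H^1}+h\|\phi\|_{H^2}\big).
\]
Replacing $\phi$ by $i\phi$ bounds the imaginary part. \qed

\end{appendices}

\end{document}
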